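# RANDOMIZED ALTERNATING RESOLVENTS AND THE COMPLEXITY OF THE COMMON ZERO PROBLEM FOR ACCRETIVE OPERATORS IN $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the common zero problem for two $m$-accretive operators in $L^1$, where the alternating resolvent method fails with or without regularization. We insert a random step between the resolvents. Suppose that some common zero lies within $R$ of the starting point, and within $\varepsilon/64$ of a step function on a given partition with $d$ cells. Then, with probability at least $1/2$, the method needs only $O(dR^2/\varepsilon^2)$ steps to find a point which both resolvents move by at most $\varepsilon$. In $\ell_1^d$ the step function hypothesis is automatic. There we also prove a deterministic query bound $O(d^{3/2}(R/\varepsilon)\log(dR/\varepsilon))$, and a randomized lower bound of order $R/\varepsilon+\sqrt d/(\log d)^{3/2}$, for $d\ge2$ and $R\ge12\varepsilon$. In $\ell_\infty^d$ the same problem needs exponentially many queries.

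*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25, 68Q17.

*Key words and phrases.* accretive operators, alternating resolvents, common zeros, $L^1$ spaces, random walks, query complexity.

## 1. Introduction

An operator $A$ in a real Banach space $E$, possibly multi-valued, is accretive when

$$\|x-y\|\le\|x-y+\lambda(u-v)\|\qquad(u\in Ax,\ v\in Ay,\ \lambda>0).$$

Its resolvents $J^A_\lambda=(I+\lambda A)^{-1}$ are then nonexpansive, and their fixed points are the zeros of $A$. If they are defined on all of $E$, then $A$ is $m$-accretive. Given two accretive operators, we want to approximate a point of

$$S:=A^{-1}0\cap B^{-1}0\neq\emptyset. \tag{1.1}$$

The classical method for (1.1) descends from alternating projections:

$$x_{2n+1}=J^A_\lambda x_{2n},\qquad x_{2n+2}=J^B_\lambda x_{2n+1}. \tag{1.2}$$

Products of resolvents were studied in uniformly convex spaces by Bruck and Reich [5] in 1977, and (1.2) was analysed in Hilbert spaces by Bauschke, Combettes and Reich [3] in 2005. In 2015, Ariza-Ruiz, López-Acedo and Nicolae [1] gave dimension-free rates of asymptotic regularity in $p$-uniformly convex spaces. In 2017, Kim and Tuyen [12] considered the regularized method

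$$x_{2n+1}=J^A_{\beta_n}\big(\alpha_nu+(1-\alpha_n)x_{2n}\big),\qquad x_{2n}=J^B_{\gamma_n}x_{2n-1}. \tag{1.3}$$

For suitable parameters, they proved strong convergence in uniformly convex spaces satisfying a smoothness condition. Their theorems for two operators without uniform convexity take the asymptotic regularity of $\{x_n\}$ as a hypothesis.

These results leave out $L^1$, the space in which conservation laws [9] and nonlinear diffusions [4] give accretive operators. The obstruction is real. In $L^1$, a fixed point of a product or an average of the resolvents need not belong to $S$, so the two operators cannot be merged into one in the usual way. Both (1.2) and (1.3) fail already in $\ell_1^2$ (Example 5.1).

For a single operator there is no such difficulty. Halpern's iteration reaches residual $\varepsilon$ in $O(R/\varepsilon)$ steps in any normed space, where $R$ is the initial distance to a solution (see [8]). Chen, Li and Yannakakis [6] and Haslebacher, Lill, Schnider and Weber [10] obtained query bounds polynomial in $d$ and $\log(1/\varepsilon)$ in $\ell^d_\infty$ and $\ell_p^d$. Polynomial-time algorithms for one $\ell_1$-nonexpansive map of the cube appeared in 2026 [16, 17]. We know of no earlier polynomial bound for two operators in $\ell_1^d$.

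Our aim is to show that (1.1) is tractable in $L^1$. We prove the following.

- A randomized form of (1.2) reaches residual $\varepsilon$ in $O(dR^2/\varepsilon^2)$ steps with probability at least $1/2$. Here $d$ is the number of cells in a given partition which resolves one common zero to within $\varepsilon/64$ (Theorem 3.2). The operators are not discretized, and they need not be compact or order-preserving.
- In every separable $L^1$ space, a version of the method is almost surely asymptotically regular. It converges in norm if one resolvent is compact (Theorem 3.3).
- In $\ell_1^d$, $d\ge2$, the query complexity is polynomial in $d$ and $R/\varepsilon$, and polynomial dependence on each is necessary. In $\ell_\infty^d$ it is exponential in $d$ (Corollary 3.8).

We determine the optimal power of $R/\varepsilon$ in $\ell_1^d$, but not the optimal power of $d$.

The idea behind the algorithm comes from 2-SAT. The pointwise median of three functions is the unique minimizer of the sum of the $L^1$ distances to them. Hence $S$ is closed under medians, as is the solution set of a 2-SAT formula. Our method is a continuous analogue of Papadimitriou's random walk for 2-SAT [14]; see also [2]. Random coordinate relaxations and the stochastic Fejér argument were used in Hilbert spaces by Combettes and Pesquet [7]. The elimination of candidates in Theorem 3.5 follows the scheme of [6, 10], with a different choice of the query. The lower bounds use hidden points and chains in the tradition of [13].

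## 2. Preliminaries

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space. We write $x\wedge y$ and $x\vee y$ for the pointwise minimum and maximum, and $t_+=\max\{t,0\}$. A *box* in $L^1(\mu)$ is a nonempty set

$$C=\{x\in L^1(\mu):a\le x\le b\},$$

where $a,b:\Omega\to[-\infty,\infty]$ are measurable. The whole space and the positive cone are boxes.

For a finite measurable partition $\mathcal P$ of $\Omega$, let $e_{\mathcal P}(p)$ be the distance from $p$ to the space of integrable functions which are constant on each cell. This space is finite-dimensional, so the distance is attained. In $\ell_1^d$, the partition into $d$ singletons has $e_{\mathcal P}\equiv0$.

We measure accuracy by the residual

$$\operatorname{res}(x)=\max\{\|x-J_1^Ax\|,\ \|x-J_1^Bx\|\}.$$

It is $2$-Lipschitz and vanishes exactly on $S$. The parameter $1$ is only a normalization, since $A$ and $B$ may be rescaled.

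A *query* at $x$ returns the exact values of $J_1^Ax$ and $J_1^Bx$. Put $\kappa=R/\varepsilon$. Let $Q(E,\kappa)$ be the least $N$ for which some randomized algorithm with $N$ queries has the following property: for every pair of $m$-accretive operators in $E$ with a common zero of norm at most $R$, its output satisfies $\operatorname{res}(x)\le\varepsilon$ with probability at least $1/2$. Computation between queries is unrestricted. By scaling, only the ratio $\kappa$ matters.

If $T:E\to E$ is nonexpansive, then $I-T$ is $m$-accretive, and $z=J_1^{I-T}x$ is the unique solution of

$$z=\tfrac12(x+Tz). \tag{2.1}$$

We shall use four lemmas.

**Lemma 2.1.** *Let $A$ be accretive, and let $C$ be a convex set with $D(A)\subset C\subset\bigcap_{\lambda>0}R(I+\lambda A)$. Then $\|x-J_1^Ax\|\le2\|x-J^A_\lambda x\|$ for $x\in C$ and $\lambda\ge1$.*

*Proof.* The resolvent identity $J^A_\lambda x=J^A_1\big(\lambda^{-1}x+(1-\lambda^{-1})J^A_\lambda x\big)$ gives $\|J^A_\lambda x-J^A_1x\|\le\|J^A_\lambda x-x\|$. $\square$

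**Lemma 2.2** ([15]). *A nonnegative supermartingale $\{f_k\}$ converges almost surely to a finite limit, and $\mathbb P(\sup_kf_k>L)\le\mathbb Ef_0/L$ for $L>0$.*

**Lemma 2.3** ([11]). *Let $X$ be a sum of $D$ independent random variables, each with values in an interval of length $b$. Then $\mathbb P(X\le\mathbb EX-t)\le\exp\big(-2t^2/(Db^2)\big)$ for $t>0$.*

The last lemma is a form of the gambler's ruin estimate.

**Lemma 2.4.** *Let $\{f_k\}$ be a nonnegative supermartingale for a filtration $\{\mathcal F_k\}$, with $f_0\le R$ and $f_{k+1}\le2f_k$. Put $v_k=\operatorname{Var}(f_{k+1}\mid\mathcal F_k)$. Then, for $s>0$,*

$$\mathbb P\Big(\sum_{k\ge0}v_k\ge s\Big)\le\frac{4R}{\sqrt s}.$$

*Proof.* Put $L=\sqrt s/2$. We may assume that $R<L$. Let $\tau$ be the first $k$ with $f_k>L$. Then $f_{k\wedge\tau}\le2L$, and $\mathbb P(\tau<\infty)\le R/L$ by Lemma 2.2. On $\{k<\tau\}$,

$$\mathbb E\big[(2L-f_{k+1})^2\mid\mathcal F_k\big]=\big(2L-\mathbb E[f_{k+1}\mid\mathcal F_k]\big)^2+v_k\ge(2L-f_k)^2+v_k.$$

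Summation gives $\mathbb E\sum_{k<\tau}v_k\le4L^2-(2L-R)^2\le4LR$. By Markov's inequality, the probability in question is at most $R/L+4LR/s=4R/\sqrt s$. $\square$

## 3. Main results

The algorithm is studied under the following condition. It holds with $C=L^1(\mu)$ for any two $m$-accretive operators with a common zero.

**Condition H.** $C$ is a box in $E=L^1(\mu)$, and $A,B$ are accretive operators such that $S\ne\emptyset$ and

$$D(A)\cup D(B)\subset C\subset\bigcap_{\lambda>0}\big(R(I+\lambda A)\cap R(I+\lambda B)\big).$$

Let $\mathcal P=\{\Omega_1,\dots,\Omega_d\}$ be a partition, and let $x,y\in E$. Put

$$m=\frac{x+y}2,\qquad h=\frac{|x-y|}2.$$

Let $t_i$ be the smallest median of $m$ on $\Omega_i$ for the finite measure $h\,d\mu$, with $t_i=0$ if this measure vanishes on $\Omega_i$. Thus

$$\int_{\Omega_i\cap\{m\le t_i\}}h\,d\mu\ge\frac12\int_{\Omega_i}h\,d\mu,\qquad \int_{\Omega_i\cap\{m\ge t_i\}}h\,d\mu\ge\frac12\int_{\Omega_i}h\,d\mu. \tag{3.1}$$

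Split each $\Omega_i$ into three *pieces*, on which $m<t_i$, $m=t_i$ and $m>t_i$. Independently for each piece $G$, choose $\theta_G$ uniformly in $\{-1,0,1\}$, and define

$$Z_{\mathcal P}(x,y)=m+\theta_Gh\quad\text{on }G.$$

In $\ell_1^d$ with the partition into singletons, each coordinate of $Z_{\mathcal P}(x,y)$ is simply $x_i$, $y_i$ or their mean, chosen independently.

Given $x_0\in C$ and arbitrary numbers $\beta_n,\gamma_n\ge1$, our algorithm is

$$\begin{cases}y_{2n}=J^A_{\beta_n}x_{2n},\quad y_{2n+1}=J^B_{\gamma_n}x_{2n+1},&n=0,1,\dots,\\ x_{k+1}=Z_{\mathcal P}(x_k,y_k),&k=0,1,\dots,\end{cases} \tag{3.2}$$

with fresh random choices at every step.

Uniform convexity turns a large displacement into a decrease of the distance to a solution. The next lemma turns it into variance of that distance.

**Lemma 3.1.** *Let $x,y,p\in L^1(\mu)$, let $\mathcal P$ have $d$ cells, and put $z=Z_{\mathcal P}(x,y)$. Then*

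(i) *$x\wedge y\le z\le x\vee y$, and hence $\|z-x\|\le\|y-x\|$ and $\|z-p\|\le\|x-p\|+\|y-p\|$;*

(ii) *$\mathbb E\|z-p\|\le\frac12(\|x-p\|+\|y-p\|)$;*

(iii) *$\operatorname{Var}\|z-p\|\ge\dfrac{\big(\|x-y\|-8e_{\mathcal P}(p)\big)_+^2}{192\,d}$.*

*Proof.* We have $m-h=x\wedge y$ and $m+h=x\vee y$, which gives (i). Pointwise,

$$2|m-p|\le|m-h-p|+|m+h-p|=|x-p|+|y-p|,$$

which gives (ii).

For (iii), choose $q$ equal to a constant $c_i$ on each $\Omega_i$, with $\|p-q\|=e_{\mathcal P}(p)$. For a piece $G$, put

$$g_G(\theta)=\int_G|m+\theta h-p|\,d\mu,$$

and let $o_G$ be the oscillation of $g_G$ on $\{-1,0,1\}$.

If $c_i\le t_i$, call the two pieces of $\Omega_i$ on which $m\ge t_i$ *good*. On them, $|m+h-q|-|m-q|=h$. If $c_i>t_i$, call the two pieces on which $m\le t_i$ good. On them, $|m-h-q|-|m-q|=h$. In either case a good piece satisfies

$$o_G\ge\int_Gh\,d\mu-2\int_G|p-q|\,d\mu.$$

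By (3.1),

$$\sum_{G\text{ good}}o_G\ge\frac12\int_\Omega h\,d\mu-2e_{\mathcal P}(p)=\frac14\big(\|x-y\|-8e_{\mathcal P}(p)\big).$$

Now $\|z-p\|=\sum_Gg_G(\theta_G)$ is a sum of independent variables, and $\operatorname{Var}g_G(\theta_G)\ge o_G^2/6$. There are $2d$ good pieces, some possibly empty. The Cauchy–Schwarz inequality gives

$$\operatorname{Var}\|z-p\|\ge\frac1{12d}\Big(\sum_{G\text{ good}}o_G\Big)^2,$$

and (iii) follows. $\square$

The approximation error $e_{\mathcal P}(p)$ appears in (iii) but not in (ii). Therefore it does not accumulate along the iteration.

**Theorem 3.2.** *Assume Condition H. Let $\varepsilon>0$, and let $\mathcal P$ be a partition with $d$ cells. Suppose that some $p\in S$ satisfies*

$$\|x_0-p\|\le R,\qquad e_{\mathcal P}(p)\le\varepsilon/64.$$

*Let $\{x_k\}$ be generated by (3.2), and let $N_\varepsilon$ be the total number of indices $n\ge0$ with $\operatorname{res}(x_{2n})>\varepsilon$. Then, for every $N\ge1$,*

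$$\mathbb P(N_\varepsilon\ge N)\le444\,\frac R\varepsilon\sqrt{\frac dN}. \tag{3.3}$$

*In particular, if $N\ge888^2dR^2/\varepsilon^2$, then with probability at least $1/2$ one of $x_0,x_2,\dots,x_{2N-2}$ has residual at most $\varepsilon$.*

*Proof.* By Lemma 3.1(i), all iterates lie in $C$. Put

$$f_k=\|x_k-p\|,\qquad r_k=\|x_k-y_k\|,$$

and let $\mathcal F_k$ be generated by the random choices of the first $k$ steps. Since $p\in S$, we have $\|y_k-p\|\le f_k$. By Lemma 3.1, $\{f_k\}$ is a nonnegative supermartingale with $f_{k+1}\le2f_k$, and

$$v_k:=\operatorname{Var}(f_{k+1}\mid\mathcal F_k)\ge\frac{(r_k-\varepsilon/8)_+^2}{192\,d}.$$

Lemma 2.1 gives $\|x_{2n}-J_1^Ax_{2n}\|\le2r_{2n}$ and

$$\|x_{2n}-J^B_1x_{2n}\|\le2\|x_{2n}-x_{2n+1}\|+\|x_{2n+1}-J_1^Bx_{2n+1}\|\le2r_{2n}+2r_{2n+1}.$$

Thus

$$\operatorname{res}(x_{2n})\le2(r_{2n}+r_{2n+1}). \tag{3.4}$$

If $\operatorname{res}(x_{2n})>\varepsilon$, then $r_{2n}$ or $r_{2n+1}$ exceeds $\varepsilon/4$, so $v_{2n}+v_{2n+1}\ge\varepsilon^2/(12288\,d)$. Hence $N_\varepsilon\ge N$ implies $\sum_kv_k\ge N\varepsilon^2/(12288\,d)$. Since $4\sqrt{12288}<444$, Lemma 2.4 gives (3.3). $\square$

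**Remark 3.1.** The residual can be evaluated, so success can be recognized. Independent restarts reduce the failure probability to $\eta$ at the cost of a factor $\lceil\log_2(1/\eta)\rceil$.

One algorithm can serve all accuracies without any information on $p$. Suppose that $L^1(\mu)$ is separable. Fix finite partitions $\mathcal P_1,\mathcal P_2,\dots$ such that $\inf_je_{\mathcal P_j}(x)=0$ for all $x$. For instance, take the level sets of each member of a dense sequence of simple functions.

**Theorem 3.3.** *Assume Condition H with $L^1(\mu)$ separable. At each step of (3.2), independently use the partition $\mathcal P_j$ with probability $2^{-j}$. Then almost surely*

$$\|x_{k+1}-x_k\|\to0,\qquad\operatorname{res}(x_k)\to0.$$

*If, moreover, $J_1^A$ or $J_1^B$ maps bounded subsets of $C$ to relatively compact sets, then $\{x_k\}$ almost surely converges in norm to a point of $S$.*

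*Proof.* Fix $p\in S$, and keep the notation of the previous proof. Again $\{f_k\}$ satisfies the hypotheses of Lemma 2.4, so $\sum_kv_k<\infty$ almost surely. If $\mathcal P_j$ has $d_j$ cells, the law of total variance gives

$$v_k\ge2^{-j}\,\frac{(r_k-8e_{\mathcal P_j}(p))_+^2}{192\,d_j}.$$

Hence $\limsup_kr_k\le8e_{\mathcal P_j}(p)$ for all $j$, and so $r_k\to0$. The first assertion follows from Lemma 3.1(i), (3.4) and the Lipschitz continuity of the residual.

By Lemma 2.2, almost surely $\|x_k-p\|$ converges for all $p$ in a countable dense subset of $S$. It then converges for all $p\in S$. Under the compactness assumption, the bounded sequence $\{x_k\}$ has a norm cluster point $x^*\in C$, because $\operatorname{res}(x_k)\to0$. Then $x^*\in S$, and the limit of $\|x_k-x^*\|$ must be zero. $\square$

We turn to the query complexity in $\ell_1^d$. The next lemma finds a point from which every long move goes away from a definite proportion of a given finite set.

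**Lemma 3.4.** *Let $0<\varepsilon\le R$ and $\delta=\varepsilon/(576R\sqrt d)$. Let $P$ be a nonempty finite subset of $\{q\in\ell_1^d:\|q\|\le R\}$. There is $x\in\ell_1^d$ such that, whenever $\|y-x\|\ge\varepsilon$, at least $\delta|P|/5$ points $q\in P$ satisfy*

$$\|y-q\|-\|x-q\|>\delta\varepsilon/4. \tag{3.5}$$

*Proof.* In this proof $\mathbb E$ and $\mathbb P$ refer to a uniform point $q\in P$, and $\operatorname{sgn}0=1$. We take for $x$ a coordinatewise median of $P$ for suitably perturbed weights.

Put $G_i(s)=\mathbb E\operatorname{sgn}(s-q_i)$ and $I_i=\{s:|G_i(s)|\le1/8\}$. For $s\in I_i$, both $\mathbb P(q_i\le s)$ and $\mathbb P(q_i>s)$ are at least $7/16$. Since

$$\mathbb E|q_i|=\int_{-\infty}^0\mathbb P(q_i\le s)\,ds+\int_0^\infty\mathbb P(q_i>s)\,ds,$$

the lengths of the intervals $I_i$ satisfy $\sum_i|I_i|\le3R$.

Choose $s_i\in I_i$, with $s_i=0$ if $I_i$ is empty. For $t\in[-1,1]^d$, define

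$$\psi_t(q)=\frac1{2\sqrt d}\sum_{i=1}^dt_i\operatorname{sgn}(s_i-q_i),\qquad\varphi_t=1+\frac1{16}\max\{-1,\min\{1,\psi_t\}\},$$

$$F_i(s,t)=\mathbb E\big[\varphi_t(q)\operatorname{sgn}(s-q_i)\big].$$

Since $|F_i-G_i|\le1/16$, we have $|F_i(s,t)|>\delta$ for $s\notin I_i$.

The mean of $\mathbb E\psi_t^2$ over the cube is $1/12$. Hence the convex set $U=\{t\in[-1,1]^d:\mathbb E\psi_t^2\le1/4\}$ has normalized volume at least $2/3$. Let $t\in U$ and $s\in I_i$. Then $\mathbb P(|\psi_t|<1)\ge3/4$, and

$$\mathbb P\big(\operatorname{sgn}(s-q_i)\ne\operatorname{sgn}(s_i-q_i)\big)=\tfrac12|G_i(s)-G_i(s_i)|\le\tfrac18.$$

The function $F_i(s,t)$ is continuous and piecewise linear in $t_i$. Apart from finitely many values of $t_i$,

$$\frac{\partial F_i}{\partial t_i}=\frac1{32\sqrt d}\,\mathbb E\big[1_{\{|\psi_t|<1\}}\operatorname{sgn}(s_i-q_i)\operatorname{sgn}(s-q_i)\big]\ge\frac1{64\sqrt d}.$$

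Each line parallel to the $i$th axis meets $U$ in an interval. So $\{t\in U:|F_i(s,t)|\le\delta\}$ has normalized volume at most $64\sqrt d\,\delta$. By Fubini's theorem, some $t\in U$ satisfies

$$\sum_{i=1}^d\big|\{s:|F_i(s,t)|\le\delta\}\big|\le\frac32\cdot64\sqrt d\,\delta\cdot3R=\frac\varepsilon2. \tag{3.6}$$

Fix this $t$. Choose $x_i$ so that the nondecreasing function $F_i(\cdot,t)$ is nonpositive to the left of $x_i$ and nonnegative to the right. Let $r=\|y-x\|\ge\varepsilon$ and $L(q)=\|y-q\|-\|x-q\|$. By (3.6),

$$\mathbb E[\varphi_tL]=\sum_{i=1}^d\int_{x_i}^{y_i}F_i(s,t)\,ds\ge\delta\Big(r-\frac\varepsilon2\Big)\ge\frac{\delta r}2.$$

Since $0<\varphi_t\le17/16$ and $L\le r$, we get

$$\frac8{17}\delta r\le\mathbb EL_+\le\frac{\delta r}4+r\,\mathbb P(L>\delta\varepsilon/4).$$

As $8/17-1/4>1/5$, the lemma follows. $\square$

**Theorem 3.5.** *Let $A,B$ be $m$-accretive in $\ell_1^d$, with a common zero $p$ of norm at most $R$, and let $\kappa=R/\varepsilon\ge2$. Given $R$ and $\varepsilon$, a deterministic algorithm finds $x$ with $\operatorname{res}(x)\le\varepsilon$ in $O(d^{3/2}\kappa\log(d\kappa))$ queries.*

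*Proof.* Take $\delta$ from Lemma 3.4, and put $\eta=\delta\varepsilon/(8d)$. Start with

$$P=\{q\in\eta\mathbb Z^d:\|q\|\le R\}.$$

Query the point $x$ given by the lemma, and stop if $\operatorname{res}(x)\le\varepsilon$. Otherwise one of the two answers, say $y$, satisfies $\|y-x\|>\varepsilon$. Delete from $P$ all points satisfying (3.5), and repeat.

Rounding the coordinates of $p$ towards zero gives a point $\bar p$ of the initial set with $\|p-\bar p\|\le\delta\varepsilon/8$. Since $\|y-p\|\le\|x-p\|$, the point $\bar p$ is never deleted. Each unsuccessful query multiplies $|P|$ by at most $1-\delta/5$. So there are at most $(5d/\delta)\log(1+2R/\eta)$ such queries. $\square$

**Remark 3.2.** Theorem 3.5 bounds only the number of queries. Algorithm (3.2) is also cheap to run: in $\ell_1^d$, each step needs $O(d)$ operations besides the resolvent.

We now prove lower bounds. The first is the standard argument for locating a zero of a Lipschitz function.

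**Theorem 3.6.** *For $d\ge2$ and $\kappa>0$,*

$$Q(\ell_\infty^d,\kappa)\ge\tfrac12(\kappa/3)^{d-1}-1,\qquad Q(\ell_1^d,\kappa)\ge\kappa/6-1.$$

*Proof.* Write the points of $\ell^d_\infty$ as $(w,t)$ with $t\in\mathbb R$. The cube $[-R,R]^{d-1}$ contains a grid $W$ of spacing $6\varepsilon$ with $|W|\ge(\kappa/3)^{d-1}$. For $w^*\in W$, put

$$\phi(w)=\min\{\|w-w^*\|_\infty,3\varepsilon\},\qquad T_\pm(w,t)=(w,\pm\phi(w)).$$

The maps $T_\pm$ are nonexpansive, and $A=I-T_+$, $B=I-T_-$ have the common zero $(w^*,0)$. By (2.1), their resolvents are $\big(w,(t\pm\phi(w))/2\big)$. Hence $\operatorname{res}(w,t)\ge\phi(w)/2$.

Fix the random choices of an algorithm with $N$ queries, and answer as if $\phi\equiv3\varepsilon$. For each query, and for the output, at most one $w^*\in W$ has $\|w-w^*\|_\infty<3\varepsilon$. For all remaining $w^*$, these answers are correct and the algorithm fails. Averaging over $w^*$ and the random choices gives $(N+1)/|W|\ge1/2$.

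The map $(x_1,x_2)\mapsto(x_1+x_2,x_1-x_2)$ is an isometry of $\ell_1^2$ onto $\ell_\infty^2$. This gives the second bound, with $T_\pm$ acting as the identity on any further coordinates. $\square$

The next theorem shows that the dimension cannot be removed from (3.3), even at fixed relative accuracy.

**Theorem 3.7.** *There is $c>0$ such that, for all sufficiently large $d$ and all $\kappa\ge4$,*

$$Q(\ell_1^d,\kappa)\ge c\,\frac{\sqrt d}{(\log d)^{3/2}}.$$

*Proof.* **Step 1: the operators.** Put

$$D=\Big\lfloor\frac d4\Big\rfloor,\quad K=\Big\lfloor\frac1{20}\sqrt{\frac d{\log d}}\Big\rfloor,\quad M=\Big\lfloor\frac d{8K}\Big\rfloor,\quad\Delta=4\sqrt{D\log d},\quad\sigma=\frac\Delta K.$$

Let $\Delta_j=2\Delta-(j-1)\sigma$ for $1\le j\le K+1$, so that $\Delta_{K+1}=\Delta$. We write $x=(w_1,\dots,w_K,v)$, where $w_j\in\mathbb R^{4M}$ and $v\in\mathbb R^{2D}$. This uses at most $d$ coordinates. Our maps act as the identity on the others, which we omit.

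Make the following random choices independently. To form $u_j\in\mathbb R^{4M}$, divide the coordinates into $M$ quadruples. In each quadruple, give a uniformly chosen coordinate the value $1/M$ and the others the value $0$. Put $p_j=\Delta_ju_j$. Let $q=(\xi,-\xi)$, with $\xi$ uniform in $\{-1,1\}^D$. With $\mathbf 1=(1,\dots,1)\in\mathbb R^{2D}$, we have $\|u_j\|=1$ and $\|\pm\mathbf 1-q\|=2D$.

Define

$$\phi_j(w)=(\Delta_{j+1}-\|w-p_j\|)_+,\qquad\rho(x)=\min\{2D,\ \|v-q\|+\|w_K-p_K\|\},$$

$$T_\pm x=\Big(p_1,\ \phi_1(w_1)u_2,\ \dots,\ \phi_{K-1}(w_{K-1})u_K,\ q+\frac{\rho(x)}{2D}(\pm\mathbf 1-q)\Big).$$

Each block of $x$ enters only one block of $T_\pm x$, with Lipschitz constant at most one. So $T_\pm$ are nonexpansive. Both fix $p=(p_1,\dots,p_K,q)$, and $\|p\|\le2\Delta K+2D\le3D$ for large $d$. We take $A=I-T_+$, $B=I-T_-$ and $R=3D$. Then $\varepsilon=R/\kappa<D$.

**Step 2: the resolvents.** By (2.1), the first $K$ blocks of both $J_1^Ax$ and $J_1^Bx$ are given by

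$$z_j=\tfrac12(w_j+s_{j-1}u_j),\qquad s_0=\Delta_1,\quad s_j=\phi_j(z_j). \tag{3.7}$$

Call $x$ *$k$-blind* if

(a) $\|w_j/2-p_j\|\ge\Delta_j-\sigma/2$ for all $j>k$;

(b) $\|(v\pm\mathbf 1)/2-q\|\ge2D-\Delta$ for both signs.

Put $l=\lceil\log_2K\rceil+2$. Suppose that $x$ is $k$-blind and $k+l\le K$. For $j>k$, (a) gives $\|z_j-p_j\|\ge\Delta_j-\sigma/2-s_{j-1}/2$, and so

$$s_j\le\tfrac12(s_{j-1}-\sigma)_+.$$

Since $s_k\le2K\sigma$, we obtain $s_j=0$ for $k+l\le j\le K$. Hence

$$z_j=w_j/2\qquad(j>k+l). \tag{3.8}$$

Also $s_K=0$ means that $\|z_K-p_K\|\ge\Delta$. By (b), $\rho$ equals $2D$ at the two points

$$\big(z_1,\dots,z_K,(v\pm\mathbf 1)/2\big). \tag{3.9}$$

These points therefore solve (2.1), and they are $J^A_1x$ and $J_1^Bx$. Their distance is $2D$, so $\operatorname{res}(x)\ge D>\varepsilon$.

**Step 3: a fixed point of the space is blind with high probability.** Fix $w\in\mathbb R^{4M}$ and $j$, and put $a=\Delta_j/M$. The variable $\Delta_j-\|w-p_j\|$ is a sum of $M$ independent terms, one for each quadruple. Consider one term $X$. Let $\omega_1,\dots,\omega_4$ be the entries of $w$ in its quadruple, let $\iota$ be the chosen index, and put $b_i=\min\{|\omega_i|/a,1\}$ and $b=\sum_ib_i$. Then

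$$X=a-|\omega_\iota-a|-\sum_{i\ne\iota}|\omega_i|\le a(2b_\iota-b).$$

Using $e^t\le1+(e-1)t$ on $[0,1]$, we get

$$\mathbb Ee^{X/(2a)}\le e^{-b/2}\Big(1+\frac{e-1}4\,b\Big)\le1.$$

For large $d$ we have $M\ge d/(16K)$. Markov's inequality then gives

$$\mathbb P\big(\|w-p_j\|<\Delta_j-\sigma/2\big)\le e^{-\sigma/(4a)}\le e^{-M/(8K)}\le d^{-3}.$$

For fixed $v'\in\mathbb R^{2D}$, the norm $\|v'-q\|$ is the sum of the $D$ independent terms $|v_i'-\xi_i|+|v'_{D+i}+\xi_i|$. Each has mean at least $2$ and oscillation at most $4$. By Lemma 2.3,

$$\mathbb P(\|v'-q\|<2D-\Delta)\le e^{-\Delta^2/(8D)}=d^{-2}.$$

Thus a point chosen independently of $(u_{k+1},\dots,u_K,q)$ fails to be $k$-blind with probability at most $3d^{-2}$.

**Step 4: conclusion.** Consider an algorithm with $N$ queries, where $(N+1)l\le K$, and regard its output as query number $N+1$. Simulate it by answering query number $t$ as follows: use (3.7) for $j\le tl$, and use (3.8) and (3.9) with $k=(t-1)l$ for the rest.

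In this simulation, query number $t$ depends only on $u_1,\dots,u_{(t-1)l}$ and on the randomness of the algorithm. By Step 3, with probability at least $1-3(N+1)d^{-2}>1/2$, query number $t$ is $(t-1)l$-blind for every $t\le N+1$. By Step 2, the simulation then coincides with the real run, and the output has residual greater than $\varepsilon$.

Hence the algorithm fails with probability greater than $1/2$ for some choice of the operators. Therefore $Q(\ell^d_1,\kappa)+1>K/l$, which proves the theorem. $\square$

Theorems 3.2 and 3.5–3.7 combine as follows.

**Corollary 3.8.** *There are absolute constants $c_1,c_2>0$ such that, for $d\ge2$ and $\kappa\ge12$,*

$$c_1\Big(\kappa+\frac{\sqrt d}{(\log d)^{3/2}}\Big)\le Q(\ell_1^d,\kappa)\le c_2\min\big\{d\kappa^2,\ d^{3/2}\kappa\log(d\kappa)\big\},$$

*whereas $Q(\ell_\infty^d,\kappa)\ge\frac14(\kappa/3)^{d-1}$.*

**Remark 3.3.** For fixed $d\ge2$, the complexity in $\ell_1^d$ is linear in $\kappa$ up to a logarithm. So the dependence on $\log(1/\varepsilon)$ obtained for one map in [10, 16, 17] is impossible for two. For fixed $\kappa\ge12$, the exponent of $d$ lies between $1/2$ and $1$. We leave its exact value open.

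## 4. Applications

The first application concerns any finite number of mappings. The number of iterations does not depend on how many there are.

**Theorem 4.1.** *Let $C$ be a box in $L^1(\mu)$, and let $T_1,\dots,T_m:C\to C$ be nonexpansive with a common fixed point $p$. Let $x_0\in C$ satisfy $\|x_0-p\|\le R$, and let $\mathcal P$ be a partition with $d$ cells and $e_{\mathcal P}(p)\le\varepsilon/16$. Define*

$$x_{k+1}=Z_{\mathcal P}(x_k,T_{i_k}x_k),$$

*where $i_k$ is the first index maximizing $\|x_k-T_ix_k\|$. Then, for $N\ge1$,*

$$\mathbb P\Big(\min_{k<N}\max_i\|x_k-T_ix_k\|>\varepsilon\Big)\le111\,\frac R\varepsilon\sqrt{\frac dN}.$$

*Proof.* By Lemma 3.1, the sequence $f_k=\|x_k-p\|$ satisfies the hypotheses of Lemma 2.4. Moreover, $v_k\ge\varepsilon^2/(768\,d)$ whenever $\|x_k-T_{i_k}x_k\|>\varepsilon$. It remains to note that $4\sqrt{768}<111$. $\square$

This applies to overdetermined nonlinear systems whose Jacobians are diagonally dominant by columns.

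**Corollary 4.2.** *Let $g_1,\dots,g_m:\mathbb R^d\to\mathbb R^d$ be continuously differentiable, with a common zero of $\ell_1$-norm at most $R$. Suppose that the components of each $g=g_l$ satisfy*

$$\sum_{i\ne j}|\partial_jg^i|\le\partial_jg^j\le L\qquad(1\le j\le d)$$

*everywhere. Let $0<\varepsilon\le LR$. Then $O(dL^2R^2/\varepsilon^2)$ evaluations of each $g_l$ suffice to find, with probability at least $1/2$, a point $x$ with $\max_l\|g_l(x)\|_1\le\varepsilon$.*

*Proof.* The Jacobian of $T_l=I-g_l/L$ has absolute column sums at most one, so $T_l$ is nonexpansive in $\ell^d_1$. Apply Theorem 4.1 with $x_0=0$ and accuracy $\varepsilon/L$. $\square$

Finally, we consider common zeros of bounded variation, a natural regularity class for conservation laws. Here $|Dp|(\Omega)$ is the total variation of $p$.

**Theorem 4.3.** *Let $\Omega=(0,1)^\nu$, $R\ge12\varepsilon$ and $V\ge48\nu\varepsilon$. Consider all pairs of $m$-accretive operators in $L^1(\Omega)$ having a common zero $p$ with $\|p\|\le R$ and $|Dp|(\Omega)\le V$. Let $N$ be the least number of queries which suffices to reach residual $\varepsilon$ with probability at least $1/2$ for every such pair. Then*

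$$c_\nu\frac{(V/\varepsilon)^{\nu/2}}{(\log(V/\varepsilon))^{3/2}}\le N\le C_\nu\Big(\frac R\varepsilon\Big)^2\Big(\frac V\varepsilon\Big)^\nu,$$

*where $c_\nu,C_\nu>0$ depend only on $\nu$.*

*Proof.* Let $\mathcal P$ be the partition into $d=n^\nu$ cubes of side $1/n$, and let $\Pi$ be the operator of averaging on each cube. The Poincaré inequality on the cubes gives $\|p-\Pi p\|\le C'_\nu V/n$. Take $n=\lceil64C_\nu'V/\varepsilon\rceil$. The upper bound follows from Theorem 3.2.

For the lower bound, take $n=\lfloor V/(24\nu\varepsilon)\rfloor\ge2$, and identify the range of $\Pi$ isometrically with $\ell_1^d$. A step function of norm at most $12\varepsilon$ has variation at most $2\nu n\cdot12\varepsilon\le V$.

Let $T_\pm$ be the maps from the proofs of Theorems 3.6 and 3.7, scaled to accuracy $\varepsilon$ and radius $12\varepsilon$. The operators $I-T_\pm\Pi$ on $L^1(\Omega)$ then belong to the class under consideration. By (2.1),

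$$J_1^{I-T_\pm\Pi}x=J_1^{I-T_\pm}\Pi x+\tfrac12(x-\Pi x).$$

So one query in $\ell_1^d$ simulates one query in $L^1(\Omega)$. Since $\|\Pi\|=1$, the residual of $\Pi x$ in $\ell_1^d$ is at most the residual of $x$ in $L^1(\Omega)$. The lower bounds proved for these maps therefore apply with $\kappa=12$ and $d=n^\nu$. $\square$

## 5. An example

We compare (1.2), (1.3) and (3.2) in a case which can be computed by hand.

**Example 5.1.** In $\ell_1^2$, let $w$ be the sum and $t$ the difference of the two coordinates, so that the norm is $\max\{|w|,|t|\}$. Put $\phi(w)=\min\{|w-1|,1\}$ and

$$A(w,t)=(0,\ t-\phi(w)),\qquad B(w,t)=(0,\ t+\phi(w)).$$

As in Theorem 3.6, these operators are $m$-accretive, and their only common zero is $(w,t)=(1,0)$. Their resolvents are

$$(w,t)\mapsto\Big(w,\ \frac{t\pm\lambda\phi(w)}{1+\lambda}\Big).$$

Both preserve the total mass $w$. With $u=x_0=0$, the sequences (1.2) and (1.3) remain on the line $w=0$, whatever the parameters. On this line the residual is at least $1/2$. The same holds for every method which starts at $0$ and uses only resolvents and linear combinations.

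Now run (3.2) from $x_0=0$ with the partition into singletons. Then

$$w_{k+1}=w_k+\tfrac14(\theta_{k,1}+\theta_{k,2})\|x_k-y_k\|,$$

where the $\theta_{k,i}$ are independent and uniform in $\{-1,0,1\}$. The mass performs a random walk which stops moving only at the solution. By Theorem 3.3, with all $\mathcal P_j$ equal to this partition, $x_k$ converges almost surely to the common zero.

Since $|t_k|\le1$ for all $k$, the martingale $\{w_k\}$ has bounded increments, and its mean is zero. Let $0<\varepsilon<1/2$, and let $\tau$ be the first $k$ with $\operatorname{res}(x_k)\le\varepsilon$. Then $w_\tau\ge1-2\varepsilon>0$, so optional stopping forces $\mathbb E\tau=\infty$. Thus the tail estimate (3.3) cannot be replaced by a bound on the mean. The restarts of Remark 3.1 do give a finite expected cost $O(dR^2/\varepsilon^2)$.
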